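# A Saddle-Point Similarity Estimator with Minimax Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** The similarity measure of Archakov (2026) turns the estimation of a correlation into a location problem on the Fisher scale, provided that the variables are centered and have equal scales. We ask how much robustness is lost when the centers and scales must be learned from the same contaminated data, and show that none is. If the numerator and denominator of the measure are standardized separately, the true standardization is a saddle point in the stochastic order. The resulting max-min estimators have the same asymptotic variance as their counterparts with known centers and scales, and no larger maximum bias. Under $\varepsilon$-contamination of unimodal elliptical distributions, the median version has maximum bias $\log\tan\frac{\pi}{4(1-\varepsilon)}$. This is the smallest value any estimator can attain, at every $\varepsilon<1/2$. We also obtain confidence intervals that are valid in finite samples, and extend the results to equicorrelation in every dimension.

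*Keywords:* Correlation, Fisher Transformation, Minimax Bias, Nuisance Parameters, Stochastic Order

*JEL Classification:* C13, C14, C38

## 1 Introduction

A correlation is defined on standardized variables, so outliers can damage its estimate in two ways. They affect the measure of association directly, and they distort the centers and scales used to compute it. The benchmark for the total damage is the maximum asymptotic bias when a fraction $\varepsilon$ of the data is arbitrary. Huber (1964) proved that the median minimizes this quantity for the center of a symmetric unimodal distribution. His lower bound uses two models whose contamination neighborhoods intersect, an argument developed for general families by He and Simpson (1993). Attaining such a bound is harder when there are nuisance parameters.

Many robust correlation estimators are available. They are built on signs and ranks (Croux and Dehon, 2010), sums and differences (Gnanadesikan and Kettenring, 1972), spatial signs (Dürre and Vogel, 2016), or transformed product moments (Raymaekers and Rousseeuw, 2021). The related optimality results are restricted in some way. Shevlyakov et al. (2012) obtain a minimax-bias property of the median correlation coefficient in a model with independent components. Adrover (1998) minimizes the maximum bias within the class of M-estimators of scatter. Chen et al. (2018) find the minimax rate for a contaminated scatter matrix, up to constants. We know of no earlier determination of the exact minimax bias of a correlation under arbitrary contamination and unknown scales.

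A promising starting point is the similarity variable studied by Archakov (2026), following Fisher (1919). For a centered elliptical pair with equal scales, it equals the Fisher-transformed correlation plus hyperbolic secant noise, so Huber's theorem applies to it. For unequal scales, Archakov re-scales the data in a preliminary step and shows that this leaves the asymptotic variance unchanged. Under contamination, however, that step adds bias.

In this paper, we remove the preliminary step. The similarity variable is the logarithm of a ratio, and we let its numerator and denominator use different standardizations. An error in the first can only increase the variable stochastically, and an error in the second can only decrease it. We therefore minimize a location estimate over the first standardization and maximize it over the second. With the median as the location estimate, this gives a correlation estimator that has exactly minimax bias at all contamination levels and needs no tuning. The same ordering gives finite-sample confidence intervals, and it holds for the multivariate similarity measure as well.

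The closest precedent is in scale estimation, where one minimizes a measure of spread over the unknown location. Martin and Zamar (1993) study the bias of such estimators, and Grübel (1988) gives the limit theory for the length of the shortest half. Our construction is a two-sided version of that idea. Its proof combines a rearrangement inequality in the spirit of Anderson (1955) with two determinant inequalities.

## 2 A Saddle Point of the Similarity Measure

Let $\mathcal E$ be the class of bivariate distributions with density
$$
|\Sigma|^{-1/2}g\big((x-\mu)'\Sigma^{-1}(x-\mu)\big), \tag{1}
$$
where $\Sigma$ is positive definite and the generator $g$ is nonincreasing. This class contains the normal distribution and all its scale mixtures, including the Student and Cauchy distributions. Write $\sigma_1^2,\sigma_2^2$ for the diagonal of $\Sigma$, $\rho=\Sigma_{12}/(\sigma_1\sigma_2)$, and $\phi_\rho=\frac12\log\frac{1+\rho}{1-\rho}$. All of $\mu$, $\Sigma$ and $g$ are unknown.

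A *standardization* is a map $a(x)=D_ax+c_a$, where $c_a$ is a vector and $D_a$ is a positive diagonal matrix with $\det D_a=1$. The true standardization is
$$
a_0(x)=\sqrt{\sigma_1\sigma_2}\,\Big(\frac{x_1-\mu_1}{\sigma_1},\frac{x_2-\mu_2}{\sigma_2}\Big)'.
$$
For two standardizations $a$ and $b$, and $\iota_\pm=(1,\pm1)'$, define
$$
\phi_{a,b}(x)=\log\frac{|\iota_+'a(x)|}{|\iota_-'b(x)|}\in[-\infty,\infty],
$$
with the value $-\infty$ whenever the numerator vanishes.

The similarity variable of the correctly standardized pair is $\phi_r=\phi_{a_0,a_0}$. By Theorem 1 of Archakov (2026), the error $Z=\phi_r-\phi_\rho$ has density and distribution function
$$
f(s)=\frac1\pi\operatorname{sech}s,\qquad F(s)=\frac2\pi\arctan e^s .
$$

**Theorem 1.** *Let $x\sim Q_0\in\mathcal E$. For all standardizations $a,b$ and all $s\in\mathbb R$,*
$$
\Pr(\phi_{a_0,b}>s)\ \le\ 1-F(s-\phi_\rho)\ \le\ \Pr(\phi_{a,a_0}>s).
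$$

A wrong standardization thus has two effects of opposite sign. They are confounded when $a=b$, and separating them makes each one usable.

Unimodality is needed only because the center is unknown. If $\mu$ is known, we restrict attention to standardizations with $a(\mu)=b(\mu)=0$. Then $\phi_{a,b}$ depends only on the direction of $x-\mu$, whose distribution is free of $g$. Theorem 1 and all the guarantees below then hold for every elliptical generator.

## 3 The Saddle-Point Similarity Estimator

A *score* is a bounded nondecreasing function $\psi$, extended to $\pm\infty$ by its limits, with $\psi(-\infty)<0<\psi(\infty)$. For a distribution $G$ on $[-\infty,\infty]$, define the location functional
$$
M(G)=\sup\Big\{\gamma\in\mathbb R:\int\psi(s-\gamma)\,dG(s)>0\Big\}.
$$
It is translation equivariant and monotone in the stochastic order. The score $\psi(s)=1_{\{s>0\}}-\frac12$ gives the lower median, and $\psi=\tanh$ gives maximum likelihood (ML) for the density $f$.

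Let $M_{a,b}(Q)$ be the value of $M$ at the distribution of $\phi_{a,b}(x)$ when $x\sim Q$. For a random sample $x_1,\dots,x_T$ with empirical distribution $Q_T$, the *saddle-point similarity estimator* is
$$
\hat\gamma_S=\Gamma(Q_T),\qquad \Gamma(Q)=\sup_b\,\inf_a M_{a,b}(Q). \tag{2}
$$
It is invariant to shifts and positive re-scalings of each variable. We compare it with the *oracle* $M_{a_0,a_0}$, which knows the true standardization. For every $Q$,
$$
\inf_aM_{a,a_0}(Q)\ \le\ \Gamma(Q)\ \le\ \sup_bM_{a_0,b}(Q), \tag{3}
$$
and the oracle lies between the same bounds.

### 3.1 Bias and Efficiency under Unknown Centers and Scales

Let $\mathcal U_\varepsilon(Q_0)$ be the set of distributions $(1-\varepsilon)Q_0+\varepsilon R$, with $R$ arbitrary. Let $F_\varepsilon^\pm=(1-\varepsilon)F+\varepsilon\delta_{\pm\infty}$.

**Proposition 1.** *Let $Q_0\in\mathcal E$ and let $\psi$ be any score.*

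*(i) For every $Q\in\mathcal U_\varepsilon(Q_0)$,*
$$
M(F_\varepsilon^-)\le\Gamma(Q)-\phi_\rho\le M(F_\varepsilon^+).
$$
*These bounds are the smallest and largest biases of the oracle.*

*(ii) Suppose that $\mathbb E\psi(Z)=0$ and the sample is drawn from $Q_0$. Put $\beta=\int f\,d\psi$ and $Z_t=\phi_r(x_t)-\phi_\rho$. Then*
$$
\sqrt T(\hat\gamma_S-\phi_\rho)=\frac1{\beta\sqrt T}\sum_{t=1}^T\psi(Z_t)+o_p(1)\ \xrightarrow{d}\ \mathcal N\Big(0,\frac{\mathbb E\psi^2(Z)}{\beta^2}\Big),
$$
*and the oracle has the same expansion.*

No moment or smoothness condition is imposed on $g$. The ML score gives asymptotic variance $2$. The median gives $\pi^2/4$, which is also the variance of Archakov's sample-average estimator with known centers and equal scales.

### 3.2 The Minimax Bias of a Correlation

For $0<\varepsilon<1/2$, let
$$
B(\varepsilon)=\log\tan\frac{\pi}{4(1-\varepsilon)}.
$$

**Theorem 2.** *Let $\Gamma$ be the median version of (2), and let $0<\varepsilon<1/2$.*

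*(i) For all $Q_0\in\mathcal E$ and $Q\in\mathcal U_\varepsilon(Q_0)$, we have $|\Gamma(Q)-\phi_\rho|\le B(\varepsilon)$.*

*(ii) For every nonincreasing generator $g$ and every $\phi\in\mathbb R$, there are two distributions with generator $g$, zero center, equal scales and parameters $\phi_\rho=\phi\pm B(\varepsilon)$ whose neighborhoods $\mathcal U_\varepsilon$ intersect. Hence, at every sample size, every estimator errs by at least $B(\varepsilon)$ with probability at least $1/2$ under some contaminated model.*

*(iii) There is an absolute constant $C$ with the following property. Let $0<\delta<1$ and $\kappa=C\sqrt{\log(2/\delta)/T}$, and suppose that $\varepsilon+\kappa<1/2$. For a sample from any $Q$ as in (i), with probability at least $1-\delta$,*
$$
|\hat\gamma_S-\phi_\rho|\le\log\tan\frac{\pi(1+2\kappa)}{4(1-\varepsilon)}. \tag{4}
$$

Thus $B(\varepsilon)$ is the exact minimax bias. For $\phi=0$, the two distributions constructed in (ii) have identical marginals. The minimax bias would therefore be the same if everything except $\rho$ were known.

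For comparison, consider the ML score. Since $e^Z$ is the modulus of a standard Cauchy variable, $\mathbb E\tanh(Z-\gamma)=-\tanh(\gamma/2)$, and so $M(F_\varepsilon^+)=-\log(1-2\varepsilon)$. Archakov's scale-equalized ML estimator has at least this maximum bias, because a point mass on the standardized diagonal leaves its re-scaling step unchanged.

| $\varepsilon$ | 0.05 | 0.10 | 0.20 | 0.30 | 0.40 |
|---|---|---|---|---|---|
| Saddle-point median, $B(\varepsilon)$ | 0.083 | 0.175 | 0.403 | 0.731 | 1.317 |
| Oracle ML, $-\log(1-2\varepsilon)$ | 0.105 | 0.223 | 0.511 | 0.916 | 1.609 |

*Table 1: Maximum bias on the Fisher scale.*

On this scale the Kendall and quadrant estimators have infinite maximum bias for every $\varepsilon>0$. Contamination spread symmetrically along the antidiagonal keeps them away from $1$ as $\rho\to1$.

Taking the median after Archakov's re-scaling step does not attain $B(\varepsilon)$, even when $\mu=0$ is known. That step estimates $\eta_c=\log(\sigma_2/\sigma_1)$ by the median $\eta$ of $w=\log|x_2/x_1|$. For $s>0$, the re-scaled similarity exceeds $s$ when $x_1x_2>0$ and $|w-\eta|<\log\coth(s/2)$. On $\{x_1x_2>0\}$, the density of $w$ is proportional to $1/(\cosh(w-\eta_c)-\rho)$, so this event is strictly less likely when $\eta\ne\eta_c$. A contaminating point with a large negative slope moves $\eta$ and has negative similarity. If $\phi_\rho>B(\varepsilon)$, it therefore pushes the median strictly below $\phi_\rho-B(\varepsilon)$.

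### 3.3 Finite-Sample Inference

Theorem 1 also lets us use the oracle's exact critical values when the standardization is unknown. The construction combines the robust confidence limits of Huber (1968) with sample splitting and profiling, as in Wasserman et al. (2020).

Compute any standardization $\hat a$ from the first $T_0$ observations. Let $\tilde Q$ be the empirical distribution of the other $T_1=T-T_0$, and put
$$
\hat\gamma_L=\inf_aM_{a,\hat a}(\tilde Q),\qquad \hat\gamma_U=\sup_bM_{\hat a,b}(\tilde Q).
$$
Let $M^\pm$ be the location estimate computed from $T_1$ independent draws from $F_\varepsilon^\pm$. Let $k_+$ be the $(1-\alpha/2)$-quantile of $M^+$ and $k_-$ the $\alpha/2$-quantile of $M^-$. These values involve no unknown parameter. If one is infinite, the corresponding end of the interval below is left unbounded.

**Proposition 2.** *(i) For all $Q_0\in\mathcal E$, $0\le\varepsilon<1/2$, $Q\in\mathcal U_\varepsilon(Q_0)$ and $T_1\ge1$,*
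$$
\Pr\big(\hat\gamma_L-k_+\le\phi_\rho\le\hat\gamma_U-k_-\big)\ge1-\alpha .
$$

*(ii) Suppose that $\varepsilon=0$, $g$ is bounded, $\mathbb E\psi(Z)=0$, $T_0=o(T)$, and the coefficients of $\hat a-a_0$ are $o_p(T^{-1/4})$. Then the endpoints differ by $o_p(T^{-1/2})$ from those of the oracle's exact interval based on all $T$ observations.*

The conditions on $T_0$ and $\hat a$ are met by coordinatewise medians and interquartile ranges with $T_0=\lceil T^{2/3}\rceil$. Indeed, the standardized marginals share a symmetric unimodal density, so their sample quartiles are $\sqrt{T_0}$-consistent.

## 4 The Saddle Point for Multiple Variables

Let $\mathcal E_n$ consist of the densities (1) on $\mathbb R^n$ with nonincreasing generator, arbitrary center, arbitrary scales $\sigma_1,\dots,\sigma_n$, and common correlation $\rho\in(-\frac1{n-1},1)$. Standardizations are defined as before. The true one has coordinates $(\sigma_1\cdots\sigma_n)^{1/n}(x_i-\mu_i)/\sigma_i$. With $\iota$ the vector of ones, $P_n=\iota\iota'/n$ and $P_n^\perp=I-P_n$, put
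$$
\phi_{a,b}(x)=\frac1n\log\frac{a(x)'P_n\,a(x)}{b(x)'P_n^\perp\, b(x)},\qquad \phi_\rho=\frac1n\log\frac{1+(n-1)\rho}{1-\rho}.
$$
By Proposition 4 of Archakov (2026), $Z=\phi_{a_0,a_0}-\phi_\rho$ has density
$$
f(s)=\frac{n\,e^{ns/2}}{\mathcal B(\frac12,\frac{n-1}2)\,(1+e^{ns})^{n/2}},
$$
where $\mathcal B$ is the beta function. We again write $F$ for its distribution function.

Let $[s_\varepsilon-B_n(\varepsilon),\,s_\varepsilon+B_n(\varepsilon)]$ be the shortest interval of $F$-probability $\varepsilon/(1-\varepsilon)$. Define the quantile score
$$
\psi_\varepsilon(s)=1_{\{s>s_\varepsilon\}}-(1-\tau),\qquad \tau=(1-\varepsilon)F\big(s_\varepsilon+B_n(\varepsilon)\big).
$$
For $n=2$ we have $s_\varepsilon=0$, $\tau=1/2$ and $B_2=B$.

**Theorem 3.** *Let $n\ge2$.*

*(i) Theorem 1 and Propositions 1 and 2 hold for $\mathcal E_n$.*

*(ii) For $0<\varepsilon<1/2$, the minimax bias over $\mathcal E_n$ is $B_n(\varepsilon)$. It is attained by (2) with the score $\psi_\varepsilon$, and $|\hat\gamma_S-\phi_\rho|\le B_n(\varepsilon)+O_p(T^{-1/2})$ uniformly over all contaminated models. The lower bound holds for every fixed nonincreasing generator, with zero center and equal scales.*

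*(iii) If $n\ge3$, no functional has maximum bias $B_n(\varepsilon)$ for all $\varepsilon\in(0,1/2)$ simultaneously.*

Unknown centers and relative scales therefore cost nothing in any dimension. The existence of one estimator that is minimax at every level is special to pairs, where the median and the mode of $f$ coincide.

Without equicorrelation, one can apply the bivariate estimator to each pair. Using the remaining variables cannot improve its worst case.

**Corollary 1.** *Let $Q_0$ have density (1) on $\mathbb R^n$ with nonincreasing $g$ and arbitrary positive definite $\Sigma$, and let the sample be drawn from $Q\in\mathcal U_\varepsilon(Q_0)$. Put $\kappa=C\sqrt{\log(n^2/\delta)/T}$ and suppose that $\varepsilon+\kappa<1/2$. With probability at least $1-\delta$, the median estimators of all pairwise correlations satisfy (4) simultaneously. No functional of the $n$-variate distribution has maximum bias below $B(\varepsilon)$ for any given pair.*

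## 5 Conclusion

Standardizing the two halves of the similarity measure separately turns the true centers and scales into a saddle point. The oracle's bias bounds, asymptotic variance and critical values then remain available when these parameters are unknown. This determines the minimax bias of the Fisher-transformed correlation, and of its equicorrelation analogue in every dimension.

The optimization in (2) is not convex, and we have not studied its numerical solution or the small-sample length of the intervals. The matrix of pairwise estimates in Corollary 1 need not be positive definite. Whether a positive definite estimator can attain the same bias is left open.

## Appendix

All proofs are given for general $n\ge2$, which establishes Theorem 3(i). Statements about suprema are understood in outer probability where necessary.

Let $q=\iota/\sqrt n$ and choose $V$ so that $(q,V)$ is an orthogonal matrix. Then
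$$
\phi_{a,b}(x)=\frac2n\log\frac{|q'a(x)|}{|V'b(x)|}.
$$
Standardizations form a group under composition. For a fixed $Q_0$ we may therefore assume that $a_0$ is the identity, so that
$$
\mu=0,\qquad \Sigma=\lambda_+qq'+\lambda_-VV',\qquad \phi_\rho=\tfrac1n\log(\lambda_+/\lambda_-).
$$

If $D$ is positive diagonal with $\det D=1$, Cramer's rule and the inequality of arithmetic and geometric means give
$$
q'Dq=\frac{\operatorname{tr}D}{n}\ge1,\qquad \det(V'DV)=\det D\cdot q'D^{-1}q=\frac{\operatorname{tr}D^{-1}}{n}\ge1. \tag{A.1}
$$
Consequently, for $(W_1,W_2)=(q,V)$ or $(V,q)$,
$$
\left|\det\begin{pmatrix}W_1'D_a\\ W_2'D_b\end{pmatrix}\right|=\det(W_1'D_aD_b^{-1}W_1)\ge1. \tag{A.2}
$$
To see the equality, multiply the matrix on the right by $D_b^{-1}(W_1,W_2)$, which makes it block triangular. In particular, $(q'a(x),V'b(x))$ has a density under $Q_0$, so $\phi_{a,b}$ is almost surely finite and has no atoms.

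**Lemma A.1.** *Let $y=(y_1,y_2)\in\mathbb R^k\times\mathbb R^{n-k}$, $1\le k<n$, have density $g(|y|^2)$ with $g$ nonincreasing. Let $N$ be a $k\times k$ matrix.*

*(i) If $|\det N|\ge\theta^k$ with $\theta>0$, then for measurable $c(\cdot)$ and $r(\cdot)\ge0$,*
$$
\Pr\big(|Ny_1+c(y_2)|\le r(y_2)\big)\le\Pr\big(\theta|y_1|\le r(y_2)\big).
$$

*(ii) For constants $c\ne0$ and $r>0$, $\ \Pr(|y_1+c|\le r|y_2|)<\Pr(|y_1|\le r|y_2|)$.*

*(iii) If $g$ is bounded, there is a constant $C$ such that, for $|\det N|=1$ and all constants $c$ and $r>0$,*
$$
\Pr(|Ny_1+c|\le r|y_2|)\ge\Pr(|y_1|\le r|y_2|)-C(\|N-I\|+|c|)^2.
$$

*Proof.* For (i), fix $y_2$. The left event is an ellipsoid in $y_1$, with volume at most that of the centered ball on the right. A radially nonincreasing density is at least as large inside this ball as outside it, so the ball has at least as much mass. Now integrate over $y_2$.

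The superlevel sets of the density of $y$ are centered balls. Hence $y$ is distributed as $Sy^\circ$, where $y^\circ$ is uniform on the unit ball and $S>0$ is independent of it. Also, $g(0+)$ is proportional to $\mathbb ES^{-n}$, so bounded $g$ implies $\mathbb ES^{-2}<\infty$. Conditioning on $S$ replaces $c$ by $c/S$. It therefore suffices to prove (ii) and (iii) for the unit ball.

Fix $t=|y_2|<1$ and put $\varrho=\sqrt{1-t^2}$. Consider the sets
$$
K=\{|y_1|\le\varrho\},\qquad K_0=\{|y_1|\le rt\},\qquad K_1=\{|Ny_1+c|\le rt\},
$$
with $N=I$ in (ii). Since $K_0$ and $K_1$ have equal volume,
$$
\ell(t)=\operatorname{vol}(K\cap K_0)-\operatorname{vol}(K\cap K_1)\ge0.
$$
The difference of the two probabilities is a constant multiple of $\int\ell(|y_2|)\,dy_2$. In (ii), $\ell$ is continuous, and it is positive at the point where $\varrho=rt$. This proves (ii).

For (iii), let $\eta=\|N-I\|+|c|$. We may assume $\eta\le1/4$. If $rt>\varrho+\eta$, then $K\subset K_1$. If $rt<\varrho-\eta$, then $K_1\subset K$, because $|y_1|\ge\varrho$ implies $|Ny_1+c|\ge\varrho-\eta$. In both cases $\ell(t)=0$.

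For any $t$, the set $(K\cap K_0)\setminus K_1$ lies in the shell $\{rt-\eta<|y_1|\le rt\}\cap K$, so $\ell(t)\le C\eta$. It remains to show that $\{t:|\varrho-rt|\le\eta\}$ has length at most $4\eta$. The derivative of $\varrho-rt$ is $-t/\varrho-r$. If $r\ge1$, it is at most $-1$. If $r<1$, the set lies in $[1/2,1]$, where the derivative is at most $-1/2$. $\square$

**Proof of Theorem 1.** Write $q'x=\sqrt{\lambda_+}\,u$ and $V'x=\sqrt{\lambda_-}\,v$, so that $(u,v)$ has density $g(u^2+|v|^2)$. For some affine functions $c_1$ and $c_2$,
$$
q'a(x)=\sqrt{\lambda_+}\,(q'D_aq)\,u+c_1(v),\qquad V'b(x)=\sqrt{\lambda_-}\,(V'D_bV)\,v+c_2(u).
$$
By (A.1), Lemma A.1(i) applies with $y_1=u$, $\theta=\sqrt{\lambda_+}$, and also with $y_1=v$, $\theta=\sqrt{\lambda_-}$. It gives
$$
\Pr\big(|q'a(x)|\le e^{ns/2}|V'x|\big)\le\Pr\big(|q'x|\le e^{ns/2}|V'x|\big),
$$
$$
\Pr\big(|V'b(x)|\le e^{-ns/2}|q'x|\big)\le\Pr\big(|V'x|\le e^{-ns/2}|q'x|\big).
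$$
These are the two claimed inequalities. $\square$

**Lemma A.2.** *Let $x\sim Q_0$, let $a_j\to a_0$, let $b_j$ be arbitrary standardizations, and let $s_j$ be bounded. If*
$$
\Pr(\phi_{a_j,b_j}>s_j)\ge\Pr(\phi_r>s_j)-o(1),
$$
*then $\phi_{a_j,b_j}\to\phi_r$ almost surely. Likewise, if $\Pr(\phi_{b_j,a_j}<s_j)\ge\Pr(\phi_r<s_j)-o(1)$, then $\phi_{b_j,a_j}\to\phi_r$ almost surely.*

*Proof.* The difference $\phi_{a_j,b_j}-\phi_{a_0,b_j}$ does not involve $b_j$ and tends to zero almost surely. After changing $s_j$ by $o(1)$, we may therefore assume $a_j=a_0$.

Write $b_j(x)=D_jx+c_j$ and $d_j=\operatorname{tr}(D_j^{-1})/n\ge1$. Lemma A.1(i) and (A.1) give
$$
\Pr(\phi_{a_0,b_j}>s_j)\le\Pr\Big(\phi_r>s_j+\frac{2\log d_j}{n(n-1)}\Big).
$$
Since $f$ is positive and continuous, $d_j\to1$. The diagonal entries $z_i$ of $D_j^{-1}$ satisfy $\sum_i(z_i-1-\log z_i)=n(d_j-1)$, so $D_j\to I$.

Take a subsequence along which $s_j\to s$ and $V'c_j$ either converges or diverges in norm. If it diverges, $\Pr(\phi_{a_0,b_j}>s_j)\to0$. If it converges to $c\ne0$, this probability tends to $\Pr(|V'x+c|<e^{-ns/2}|q'x|)$, which is less than $\Pr(\phi_r>s)$ by Lemma A.1(ii). Both cases contradict the hypothesis. Hence $V'c_j\to0$ and $V'b_j(x)\to V'x$.

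For the second statement, exchange $q$ and $V$, put $d_j=\operatorname{tr}(D_j)/n$, and use $\Pr(\phi_{b_j,a_0}<s_j)\le\Pr(\phi_r<s_j-\frac2n\log d_j)$. $\square$

**Lemma A.3.** *Let $x\sim Q_0$ with $g$ bounded, and put $\eta(a)=\|D_a-I\|+|c_a|$. There is a constant $C$, depending on $Q_0$, such that for all $a$, $b$ and $s$,*
$$
\Pr(\phi_{a,b}>s)\le\Pr(\phi_r>s)+C\eta(a)^2,\qquad \Pr(\phi_{b,a}<s)\le\Pr(\phi_r<s)+C\eta(a)^2.
$$

*Proof.* We may assume that $\eta=\eta(a)$ is small. Take $(W_1,W_2)=(q,V)$ for the first claim and $(V,q)$ for the second. Let $\lambda_1,\lambda_2$ be the corresponding eigenvalues of $\Sigma$, and let $k$ be the number of columns of $W_1$. Put
$$
X_1=\lambda_1^{-1/2}W_1'a(x),\qquad X_2=\lambda_2^{-1/2}W_2'b(x).
$$
Let $y$ be a rotation of $\Sigma^{-1/2}x$, partitioned as in Lemma A.1. Both claims say that $\Pr(|X_2|\le r|X_1|)\le\Pr(|y_2|\le r|y_1|)+C\eta^2$ for all $r>0$.

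By the polar decomposition, we can choose the rotation so that
$$
X_1=N_1y_1+c_1,\qquad X_2=N_2y_2+c_2(y_1),\qquad N_1=(\lambda_1^{-1}W_1'D_a\Sigma D_aW_1)^{1/2}.
$$
Here $N_1=I+O(\eta)$ and $c_1=O(\eta)$. Put $d=\det N_1$. Since $|\Sigma|=\lambda_1^k\lambda_2^{n-k}$, (A.2) gives $d\,|\det N_2|\ge1$.

In the semidefinite order, $\Sigma\ge\lambda_1W_1W_1'$, so $d\ge\det(W_1'D_aW_1)\ge1$. Thus $d$ is a smooth function on the positive diagonal matrices of determinant one, with minimum value $1$ at the identity. It follows that $d=1+O(\eta^2)$.

Put $N=d^{-1/k}N_1$, $c=d^{-1/k}c_1$ and $r'=r\,d^{1/k+1/(n-k)}$. Apply Lemma A.1(i) to $y_2$, and then Lemma A.1(iii) to the complementary event:
$$
\Pr(|X_2|\le r|X_1|)\le\Pr(|y_2|\le r'|Ny_1+c|)\le\Pr(|y_2|\le r'|y_1|)+O(\eta^2).
$$
The variable $\log(|y_2|/|y_1|)$ is distributed as $\pm nZ/2$ and has a bounded density. Replacing $r'$ by $r$ therefore costs $O(\eta^2)$. None of the constants depends on $b$ or $r$. $\square$

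**Lemma A.4.** *Assume the conditions of Proposition 1(ii). Let $a_T$ be nonrandom, and suppose either that $a_T=a_0$, or that $g$ is bounded and $\eta(a_T)=o(T^{-1/4})$. Then both $\sup_bM_{a_T,b}(Q_T)$ and $\inf_bM_{b,a_T}(Q_T)$ equal*
$$
\phi_\rho+\frac1{\beta T}\sum_{t=1}^T\psi(Z_t)+o_p(T^{-1/2}).
$$

*Proof.* The subgraph of $\phi_{a,b}-\gamma$ is
$$
\big\{(x,s):\ e^{-n\gamma}|q'a(x)|^2-e^{ns}|V'b(x)|^2>0\big\}. \tag{A.3}
$$
These are positivity sets of functions in a finite-dimensional vector space, so they form a VC class. Monotone transformations preserve the VC-subgraph property, so the bounded functions $\psi(\phi_{a,b}-\gamma)$ form a Donsker class (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18, Theorems 2.6.7 and 2.5.2). Thus $\mathbb G_T=\sqrt T(Q_T-Q_0)$ is uniformly $O_p(1)$ on this class and asymptotically equicontinuous in $L^2(Q_0)$.

Fix $h\in\mathbb R$. Put $\gamma_T=\phi_\rho+h/\sqrt T$ and $\Xi_T=T^{-1/2}\sum_t\psi(Z_t)$, and define
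$$
m_{T,b}=\psi(\phi_{a_T,b}-\gamma_T)-\psi(Z),\qquad
\Delta_T(b)=\int\big[\Pr(\phi_r>s+\gamma_T)-\Pr(\phi_{a_T,b}>s+\gamma_T)\big]\,d\psi(s).
$$
Since $f$ is bounded and continuous, $\sqrt T\,\mathbb E\psi(Z-h/\sqrt T)\to-\beta h$. Hence, uniformly in $b$,
$$
S_T(b):=\frac1{\sqrt T}\sum_t\psi\big(\phi_{a_T,b}(x_t)-\gamma_T\big)=\Xi_T-\beta h+\mathbb G_Tm_{T,b}-\sqrt T\Delta_T(b)+o(1).
$$
By Theorem 1 or Lemma A.3, the integrand of $\Delta_T(b)$ is at least $-o(T^{-1/2})$, uniformly in $b$ and $s$.

On the set of $b$ with $\Delta_T(b)>T^{-1/4}$, $S_T(b)$ tends to $-\infty$ uniformly in probability. Now take any sequence $b_T$ with $\Delta_T(b_T)\le T^{-1/4}$. A fixed compact interval of positive $d\psi$-measure contains a point $s_T$ at which the integrand is at most $o(1)$. Lemma A.2 gives $\phi_{a_T,b_T}\to\phi_r$ almost surely. As $\psi$ is bounded and almost surely continuous at $Z$, we get $m_{T,b_T}\to0$ in $L^2(Q_0)$.

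Equicontinuity now gives $\mathbb G_Tm_{T,b}=o_p(1)$ uniformly on $\{b:\Delta_T(b)\le T^{-1/4}\}$. This set contains $a_0$, since $\Delta_T(a_0)\le0$ by Theorem 1. We conclude that
$$
\sup_bS_T(b)=\Xi_T-\beta h+o_p(1).
$$

Let $U_T=\sup_bM_{a_T,b}(Q_T)$. By the definition of $M$, $\sup_bS_T(b)>0$ implies $\sqrt T(U_T-\phi_\rho)\ge h$, and $\sup_bS_T(b)<0$ implies $\sqrt T(U_T-\phi_\rho)\le h$. Since $\Xi_T$ is tight, applying this on an arbitrarily fine finite grid of values of $h$ yields $\sqrt T(U_T-\phi_\rho)=\Xi_T/\beta+o_p(1)$.

For the infimum, reverse the inequalities and use the other halves of Theorem 1 and Lemmas A.2 and A.3. $\square$

**Proof of Proposition 1.** Let $x\sim Q\in\mathcal U_\varepsilon(Q_0)$, and write $\preceq$ for the stochastic order. Theorem 1 gives, for all $a$ and $b$,
$$
\phi_{a_0,b}(x)-\phi_\rho\preceq F_\varepsilon^+,\qquad F_\varepsilon^-\preceq\phi_{a,a_0}(x)-\phi_\rho. \tag{A.4}
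$$
The bounds in (i) follow from (3) and the monotonicity of $M$. The oracle attains them when $R$ is a point mass at $q$, or at a nonzero vector orthogonal to $q$. Part (ii) follows from (3), Lemma A.4 with $a_T=a_0$, and the central limit theorem. $\square$

**Proof of Theorem 2 and Theorem 3(ii).**

*[Upper bounds]* Use the score $\psi_\varepsilon$. Suppose that a distribution $Q'$ differs from $Q$ by at most $\kappa<\min(\tau-\varepsilon,\,1-\varepsilon-\tau)$ on every set $\{\phi_{a,b}>s\}$. By (A.4),
$$
Q'(\phi_{a_0,b}>\phi_\rho+s)\le1-(1-\varepsilon)F(s)+\kappa,\qquad
Q'(\phi_{a,a_0}>\phi_\rho+s)\ge(1-\varepsilon)(1-F(s))-\kappa .
$$
Comparing the right sides with $1-\tau$ and using (3), we obtain
$$
F^{-1}\Big(\frac{\tau-\varepsilon-\kappa}{1-\varepsilon}\Big)\le\Gamma(Q')-\phi_\rho+s_\varepsilon\le F^{-1}\Big(\frac{\tau+\kappa}{1-\varepsilon}\Big). \tag{A.5}
$$
For $Q'=Q$ and $\kappa=0$, the two ends are $s_\varepsilon\mp B_n(\varepsilon)$. This proves the bias bound.

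By (A.3), the sets $\{\phi_{a,b}>s\}$ are positivity sets of quadratic polynomials, so their VC dimension $\nu$ is at most $\binom{n+2}2$. For such a class and any $Q$, with probability at least $1-\delta$,
$$
\sup|Q_T-Q|\le C_0\sqrt{\nu/T}+\sqrt{\log(1/\delta)/(2T)},
$$
where $C_0$ is an absolute constant (Devroye and Lugosi, 2001, Chapters 2–4). Apply (A.5) with $Q'=Q_T$. Since $F^{-1}$ is locally Lipschitz, this gives the uniform $O_p(T^{-1/2})$ remainder. For $n=2$, $F^{-1}(p)=\log\tan(\pi p/2)$, which gives (4).

*[Lower bound]* Fix $g$. For $\gamma\in\mathbb R$, let
$$
\Sigma_\gamma=e^{(n-1)\gamma}qq'+e^{-\gamma}VV',\qquad p_\gamma(x)=g(x'\Sigma_\gamma^{-1}x).
$$
The matrix $\Sigma_\gamma$ has equal diagonal entries, determinant one, and parameter $\phi_\rho=\gamma$. For $h>0$, the ratio
$$
\frac{x'\Sigma_{\phi-h}^{-1}x}{x'\Sigma_{\phi+h}^{-1}x} \tag{A.6}
$$
is a strictly increasing function of $\phi_r(x)$, with range $(e^{-2h},e^{2(n-1)h})$. Let it equal one at $\phi_r=\phi+s$. Since $g$ is nonincreasing, $p_{\phi+h}\ge p_{\phi-h}$ where $\phi_r>\phi+s$, and the reverse holds elsewhere. Therefore
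$$
J:=\int\max(p_{\phi-h},p_{\phi+h})=1+F(s+h)-F(s-h).
$$
For $h=B_n(\varepsilon)$, the definition of $B_n$ gives $J\le1/(1-\varepsilon)$. The density $\max(p_{\phi-h},p_{\phi+h})/J$ then dominates both $(1-\varepsilon)p_{\phi-h}$ and $(1-\varepsilon)p_{\phi+h}$, so it lies in both neighborhoods. Any estimate is at distance at least $h$ from one of $\phi\pm h$, which proves the claim. $\square$

**Proof of Proposition 2.** Condition on $\hat a$. The remaining observations are still independent draws from $Q$. By (A.4), the variables $\phi_{a_0,\hat a}(x_t)-\phi_\rho$ can be coupled below independent draws from $F_\varepsilon^+$. The location estimate is nondecreasing in each observation, so
$$
\hat\gamma_L-\phi_\rho\le M_{a_0,\hat a}(\tilde Q)-\phi_\rho\preceq M^+.
$$
In the same way, $M^-\preceq\hat\gamma_U-\phi_\rho$. Each end of the interval thus fails with probability at most $\alpha/2$, which proves (i).

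For (ii), choose $r_T=o(T^{-1/4})$ with $\Pr(\eta(\hat a)\le r_T)\to1$. Lemma A.4 holds along every sequence with $\eta(a_T)\le r_T$, so it applies conditionally on $\hat a$. Because $T_0=o(T)$, the averages of $\psi(Z_t)$ over the last $T_1$ observations and over all $T$ differ by $o_p(T^{-1/2})$. Hence $\hat\gamma_L$ and $\hat\gamma_U$ equal the full-sample oracle up to $o_p(T^{-1/2})$. By Proposition 1(ii), the oracle's critical values at sample sizes $T_1$ and $T$, multiplied by $\sqrt T$, have the same limits. $\square$

**Proof of Theorem 3(iii).** Let $m$ be the median of $F$. The unique mode of $f$ solves $(n-1)e^{ns}=1$, and $(n-1)e^{nZ}$ is the square of a Student variable $t_{n-1}$. For $n\ge3$ we have $\Pr(|t_{n-1}|\le1)>\Pr(|t_1|\le1)=1/2$. Hence $f(m)<f_*:=\max f$.

Take $\phi=0$ in (A.6), and let $k$ be the value of that ratio at $\phi_r=m$. Let $Q$ have density proportional to
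$$
\max\big\{g(x'\Sigma_{-h}^{-1}x),\ g(k\,x'\Sigma_h^{-1}x)\big\}.
$$
This density has the form $\max\{(1-\varepsilon_1)p_{-h},\,(1-\varepsilon_2)\tilde p_h\}$ with $\varepsilon_1,\varepsilon_2\ge0$, where $\tilde p_h$ is the model density with scatter $\Sigma_h/k$. The maximum switches between its two terms at $\phi_r=m$. Integration therefore gives
$$
\varepsilon_1F(m+h)+\varepsilon_2\big(1-F(m-h)\big)=F(m+h)-F(m-h),
$$
so $\varepsilon_1+\varepsilon_2\le4hf(m)+o(h)$ as $h\to0$.

By its definition, $B_n(\varepsilon)=\varepsilon/(2f_*)+o(\varepsilon)$, and we set $B_n(0)=0$. A functional that is minimax at every level would take a value at $Q$ within $B_n(\varepsilon_1)$ of $-h$ and within $B_n(\varepsilon_2)$ of $h$. This requires
$$
2h\le B_n(\varepsilon_1)+B_n(\varepsilon_2)\le2h\,\frac{f(m)}{f_*}+o(h),
$$
which is false for small $h$. $\square$

**Proof of Corollary 1.** Each bivariate marginal of $Q_0$ is elliptical with the nonincreasing generator $t\mapsto\int_{\mathbb R^{n-2}}g(t+|w|^2)\,dw$. The corresponding marginal of $Q$ lies in its $\varepsilon$-neighborhood. Theorem 2(iii) and a union bound over the pairs give the first claim.

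For the second, use the block-diagonal scatter matrices $\operatorname{diag}(\Sigma_{\pm h},I_{n-2})$, where $\Sigma_{\pm h}$ are the bivariate matrices above and $h=B(\varepsilon)$. The difference of their quadratic forms involves only the given pair. The two densities are therefore ordered on the same regions as before, and $J$ is unchanged. The two neighborhoods again intersect. $\square$
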